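\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,parskip}
\usepackage[margin=0.9in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\begin{document}

\title{Convergence and Approximation Order of the Manifold Locally Optimal
Projection via Elementary Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the analysis of the Manifold Locally Optimal
Projection (MLOP) of Faigenbaum-Golovin and Levin. Their main theorem asserts
that gradient descent converges almost surely to a local minimizer of the MLOP
cost. We show that this is false as stated, since the cost may have no local
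minimizer, and we give a short proof of a corrected theorem. With a suitable
sign and a randomly perturbed start, the iterations almost surely either escape
to infinity or converge to a stationary point with positive semidefinite
Hessian. For sufficiently many noisy samples, this point is a strict local
minimizer. Adding an arbitrarily weak random quadratic term gives convergence to
a strict local minimizer for all data. A single inequality between two orbits
replaces the center-stable manifold theorem, on which the earlier argument
rests. In addition, we derive the $O(h^2)$ approximation order in a few lines
from a maximum principle.
\end{abstract}

\noindent\textbf{keywords:} Manifold reconstruction, Locally optimal projection,
Gradient descent, Saddle points, Approximation order

\section{Introduction}

Point clouds in high dimension are often modeled as noisy samples of a
low-dimensional manifold, and recovering that manifold denoises all the samples
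at once. For surfaces in $\R^3$, the Locally Optimal Projection (LOP) of Lipman
et al.\ \cite{lop} does this by moving a set of points that are drawn to the
data and repel one another. Faigenbaum-Golovin and Levin \cite{mlop} carried the
idea to arbitrary dimension, as gradient descent on a non-convex cost $G$. Their
main theorem \cite[Theorem 4.3]{mlop} states that the iterations, started from a
subsample of the data, converge almost surely to a local minimizer. A second
theorem \cite[Theorem 4.4]{mlop} places the output within $O(h^2)$ of the
manifold when the data are noise-free and the weights have support size $h$.

In this paper, we look for simple proofs of these results. \emph{The main theorem
cannot be proved at its stated strength, because it is false}
(Proposition \ref{prop:false} and Section \ref{sec:ex}). What we prove is the
following.
\begin{enumerate}
\item For all data, descent on $\pm G$, with the sign that makes the points repel
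and a randomly perturbed start, almost surely escapes to infinity or converges
to a stationary point that is not a strict saddle (Theorem \ref{thm:conv}).
\item The limit is a strict local minimizer for almost every sufficiently large
data set. After a weak random quadratic term is added to the cost, this holds
for every data set, and there is no escape (Theorem \ref{thm:min}).
\item The $O(h^2)$ bound holds under the assumptions of its original proof, with
an explicit constant and with no condition on the density of the samples
(Theorem \ref{thm:order}).
\end{enumerate}

Table \ref{tab} lists the closest earlier work. The argument in \cite{mlop}
estimates the Hessian of $G$ and then invokes the theorem of Lee et al.\
\cite{lee} on the avoidance of strict saddles. That theorem and its extension
\cite{pp} rest on the center-stable manifold theorem. The recent treatment by
Mu\c{s}at and Boumal \cite{mb} constructs invariant Lipschitz graphs by the graph
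transform, and shows that the distance from them grows along orbits. We construct
no invariant graph, and apply a growth estimate directly to the difference of two
orbits. The estimate is the classical cone inequality of hyperbolic dynamics
\cite[Section 6.2]{kh}, and the comparison of two orbits near a saddle was used in
optimization by Jin et al.\ \cite{jin}. We claim no novelty for these ideas. The
simplification is that they suffice, together with Fubini's theorem.

\begin{table}[ht]
\centering\footnotesize
\caption{Related results and the tools behind them}\label{tab}
\begin{tabular}{@{}P{4.4cm}P{5.4cm}P{5.8cm}@{}}
\toprule
Authors & Subject & Main tool\\ \midrule
Lee et al.\ \cite{lee}; Panageas, Piliouras \cite{pp} & Avoidance of strict
saddles & Center-stable manifold theorem\\
Mu\c{s}at, Boumal \cite{mb} & The same, with varying steps & Graph transform\\
Absil et al.\ \cite{ama} & Convergence of descent methods & \L ojasiewicz
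inequality\\
Stotko et al.\ \cite{swk} & Convergence of LOP without repulsion & Reduction to
mean shift\\
Faigenbaum-Golovin, Levin \cite{mlop}, after \cite{lop} & $O(h^2)$ approximation
& Decay of the entries of an inverse matrix\\
This paper & Corrected MLOP convergence; $O(h^2)$ approximation & Two-orbit
inequality; maximum principle\\ \bottomrule
\end{tabular}
\end{table}

\section{High-Dimensional Denoising and Reconstruction}

We recall the setting of \cite{mlop}. The data $P=(p_1,\dots,p_J)$ lie near a
manifold $\M\subset\R^n$. The unknown $Q=(q_1,\dots,q_I)$ ranges over the open
set
\[
\Omega=\{Q\in\R^N:\ q_i\ne q_l\text{ for }i\ne l\},\qquad N=nI .
\]
Given $\epsilon,h_1,h_2>0$ and constants $\lambda_1,\dots,\lambda_I$, the cost is
\begin{equation}\label{eq:G}
G(Q)=\sum_{i,j}\varphi(\|q_i-p_j\|^2)
+\sum_i\lambda_i\sum_{l\ne i}\psi(\|q_i-q_l\|^2),
\end{equation}
where
\[
\varphi(s)=\sqrt{s+\epsilon}\;e^{-s/h_1^2},\qquad
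\psi(s)=\tfrac13 s^{-3/2}e^{-s/h_2^2}.
\]
It is real-analytic on $\Omega$, and
\begin{equation}\label{eq:grad}
\nabla_{q_i}G=\sum_j\alpha_{ij}(q_i-p_j)
-\sum_{l\ne i}(\lambda_i+\lambda_l)\beta_{il}(q_i-q_l),
\end{equation}
with $\alpha_{ij}=2\varphi'(\|q_i-p_j\|^2)$ and
$\beta_{il}=-2\psi'(\|q_i-q_l\|^2)>0$.

In \cite{mlop}, $\epsilon=0.1$, the starting configuration $Q^{(0)}$ is a
subsample of $P$, and the $\lambda_i$ receive negative values from a balancing
rule at the first iteration. The width $h_1$ is the least radius for which the
ball around each $q_i^{(0)}$ contains $\lfloor J/I\rfloor$ data points. The data
form an $h$-$\rho$ set, meaning that $\#(P\cap\bar B(y,kh_0))\le\rho k^d$ for
$y\in\M$ and $k\ge1$, where $d=\dim\M$ and $h_0=\max_{y\in\M}\dist(y,P)$. As in
the convergence proof of \cite{mlop}, our positive results concern Euclidean
norms and a small constant step.

\section{Practical Details}

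Before turning to convergence, we have to settle which function is being
minimized.

\subsection{The Sign of the Cost Function}

Differentiation gives
\begin{equation}\label{eq:phi}
2\varphi'(s)=\frac{e^{-s/h_1^2}}{\sqrt{s+\epsilon}}
\Big(1-\frac{2(s+\epsilon)}{h_1^2}\Big).
\end{equation}
Thus $\varphi'<0$ on $[0,\infty)$ as soon as $h_1^2<2\epsilon$.

\begin{proposition}[Failure of the original statement]\label{prop:false}
Let $h_1^2<2\epsilon$, and let $h_2$ and the $\lambda_i$ be arbitrary. If
$Q\in\Omega$ and $P$ lie in a common hyperplane of $\R^n$, then $Q$ is not a local
minimizer of $G$. In particular, if $I+J\le n$, then $G$ has no local minimizer.
\end{proposition}

\begin{proof}
Let $e$ be a unit normal to the hyperplane, and replace every $q_i$ by $q_i+te$.
The second sum in \eqref{eq:G} is unchanged. Each $\|q_i-p_j\|^2$ grows by $t^2$,
so the first sum strictly decreases for every $t\ne0$. Finally, any $n$ points of
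$\R^n$ lie in a hyperplane.
\end{proof}

Section \ref{sec:ex} gives such data satisfying all the hypotheses of
\cite[Theorem 4.3]{mlop}.

\begin{remark}
When $h_1^2<2\epsilon$ and $\lambda_i<0$, descent on $G$ pushes the $q_i$ away
from the data and toward each other. The intended forces are those of $-G$. The
implementation in \cite{mlop} uses Barzilai--Borwein steps, which change sign
with the cost and so give the same update for $G$ and $-G$. Hence
Proposition \ref{prop:false} does not conflict with the experiments reported
there.
\end{remark}

\subsection{The Corrected Iteration}

From now on the $\lambda_i$ are nonzero and have a common sign
$\sigma\in\{1,-1\}$. For $\kappa\ge0$ and $Z\in\R^N$ we set
\begin{equation}\label{eq:it}
F(Q)=\sigma G(Q)+\frac\kappa2\|Q-Z\|^2,\qquad
T(Q)=Q-\gamma\nabla F(Q),\qquad Q^{(k+1)}=T(Q^{(k)}).
\end{equation}
For $\kappa=0$ this is the cost of \cite{mlop}, up to sign. For $\kappa>0$ each
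$q_i$ is also tied to an anchor $z_i$ by a spring, which may be arbitrarily weak.

We assume that $Q^{(0)}$ has a probability density supported in a compact set
$K\subset\Omega$. For instance, one may take $I$ distinct data points and add a
small uniform perturbation to each. A density is also required by the theorem of
\cite{lee} used in \cite{mlop}, and an exact subsample of a given $P$ has none.

\begin{definition}
A stationary point of $F$ is a \textbf{strict saddle} if $\nabla^2F$ has a
negative eigenvalue there. The function $F$ is \textbf{Morse} if $\nabla^2F$ is
invertible at every stationary point.
\end{definition}

\section{Main Results}

We treat convergence first, then the order of approximation, and finally the
rate of convergence.

\subsection{Convergence to a Stationary Point}

We use two classical facts, due to \L ojasiewicz \cite{loj} and Sard \cite{sard}.

\begin{Theorem}\label{thm:loj}
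If $f$ is real-analytic near $x^*\in\R^N$, then there are $C>0$ and
$\theta\in(0,1)$ such that $|f(x)-f(x^*)|^{1-\theta}\le C\|\nabla f(x)\|$ near
$x^*$.
\end{Theorem}

\begin{Theorem}\label{thm:sard}
The critical values of a smooth map from an $m$-dimensional manifold to $\R^m$
form a Lebesgue null set.
\end{Theorem}

At a stationary point with invertible Hessian, Theorem \ref{thm:loj} holds with
$\theta=1/2$ by Taylor's formula. Our conclusions about local minimizers need
only this elementary case.

\begin{Theorem}[Convergence to a stationary point]\label{thm:conv}
For any data $P$ there is $\gamma_0>0$ such that, for each
$\gamma\in(0,\gamma_0)$, the iterations \eqref{eq:it} remain in $\Omega$, and
almost surely one of the following holds:
\begin{enumerate}
\item[(i)] $Q^{(k)}$ converges to a stationary point $Q^*\in\Omega$ at which
$\nabla^2F$ is positive semidefinite;
\item[(ii)] $\kappa=0$ and $\|Q^{(k)}\|\to\infty$.
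\end{enumerate}
If $F$ is Morse, the limit in \textup{(i)} is a strict local minimizer of $F$.
\end{Theorem}

\begin{proof}
The proof has four steps. The second follows \cite{ama}, and the fourth follows
\cite{lee,pp}.
\begin{enumerate}
\item \textbf{The cost decreases and the points stay apart.}
Fix $c>\max_KF$, and let $S$ be the open set $\{Q\in\Omega:F(Q)<c\}$. Write
$\Omega_\delta=\{Q:\|q_i-q_l\|\ge\delta\text{ for }i\ne l\}$. The
$\varphi$-terms of $F$ are bounded and all its other terms are nonnegative. So
$F$ is bounded below, and each of its terms is bounded on $S$. Since
$\psi(0+)=\infty$, we have $S\subset\Omega_{3\delta}$ for some $\delta\in(0,1)$.
If $\kappa>0$, then $S$ is also bounded.

By Gaussian decay, the first and second derivatives of $G$ are bounded on
$\Omega_\delta$. Choose $L$ with $\|\nabla F\|\le L$ on $S$ and
$\|\nabla^2F\|\le L$ on $\Omega_\delta$, and put $\gamma_0=\delta/L$. For
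$Q\in S$, the segment from $Q$ to $T(Q)$ is shorter than $\delta$, so it lies in
$\Omega_\delta$. Since $\gamma L<1$, Taylor's formula gives
\begin{equation}\label{eq:desc}
F(T(Q))\le F(Q)-\frac\gamma2\|\nabla F(Q)\|^2 .
\end{equation}
Hence $T(S)\subset S$ and $\nabla F(Q^{(k)})\to0$. Moreover, on $S$ the symmetric
matrix $DT=\mathrm{Id}-\gamma\nabla^2F$ has positive eigenvalues.

\item \textbf{An orbit that does not escape converges.}
If (ii) fails, the orbit has a cluster point $Q^*\in\Omega_{3\delta}$. By Step 1,
$Q^*$ is a stationary point in $S$, and $\Delta_k=F(Q^{(k)})-F(Q^*)$ decreases to
$0$. If some $\Delta_k=0$, the orbit is eventually constant by \eqref{eq:desc}.
Otherwise, take a ball $B(Q^*,r)$ on which Theorem \ref{thm:loj} holds. Whenever
$Q^{(k)}$ is in this ball, concavity of $t^\theta$ and \eqref{eq:desc} give
\[
\Delta_k^\theta-\Delta_{k+1}^\theta
\ge\theta\Delta_k^{\theta-1}(\Delta_k-\Delta_{k+1})
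\ge\frac{\theta}{2C}\|Q^{(k+1)}-Q^{(k)}\| .
\]
Choose $m$ with $\|Q^{(m)}-Q^*\|+2C\Delta_m^\theta/\theta<r$. Summing from $m$
shows, by induction, that the rest of the orbit stays in the ball and has finite
length. Thus $Q^{(k)}\to Q^*$.

\item \textbf{Almost no orbit stays near a strict saddle.}
Let $A$ be the value of $DT$ at a strict saddle in $S$. Split each $z\in\R^N$
orthogonally as $z_++z_-$, according to the eigenvalues of $A$ in $(1,\infty)$
and in $(0,1]$. The first subspace contains a vector $v\neq0$, and for some
$\omega>0$,
\[
\|Az_+\|\ge(1+5\omega)\|z_+\|,\qquad\|Az_-\|\le\|z_-\| .
\]
Let $B\subset S$ be a closed ball around the saddle on which
$\|DT-A\|\le\omega$, and put $V(z)=\|z_+\|-\|z_-\|$. Suppose that $X,Y\in B$ and
that $z=X-Y$ has $V(z)>0$. Then
$\|T(X)-T(Y)-Az\|\le\omega\|z\|\le2\omega\|z_+\|$, and therefore
\begin{equation}\label{eq:cone}
V\big(T(X)-T(Y)\big)\ge(1+5\omega)\|z_+\|-\|z_-\|-4\omega\|z_+\|
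\ge(1+\omega)V(X-Y).
\end{equation}
Since $B$ is bounded, this cannot be repeated forever, so one of the two orbits
leaves $B$. This applies whenever $X-Y$ is a nonzero multiple of $v$. Hence the
closed set
\[
W_B=\{X\in B:\ T^k(X)\in B\text{ for all }k\ge0\}
\]
meets each line parallel to $v$ at most once. By Fubini's theorem it is null.

\item \textbf{Almost no orbit converges to a strict saddle.}
The interiors of countably many of these balls $B$ cover all the strict saddles
in $S$. An orbit converging to such a saddle therefore starts in one of the
countably many sets $\{X\in S:T^k(X)\in W_B\}$. By Step 1, $T^k$ is a local
diffeomorphism on $S$, so each of these sets is null. As $Q^{(0)}$ has a density,
it almost surely lies in none of them.
\end{enumerate}
This proves the alternative. If $F$ is Morse, the semidefinite matrix
$\nabla^2F(Q^*)$ is positive definite, so $Q^*$ is a strict local minimizer.
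\end{proof}

\subsection{Convergence to a Local Minimizer}

Avoiding strict saddles does not by itself produce a minimizer, as the function
$x^3$ shows. The next theorem closes this gap. Part (a) is a standard device of
Morse theory (see \cite{ubl} for linear perturbations in optimization). Part (b)
adapts the dimension count of Sontag \cite{sontag}.

\begin{Theorem}[Convergence to a local minimizer]\label{thm:min}
Fix $\epsilon,h_1,h_2$ and the $\lambda_i$, and let the step be as in
Theorem \ref{thm:conv}.
\begin{enumerate}
\item[(a)] Let $\kappa>0$. For every $P$ and almost every $Z$, the function $F$ is
Morse, and the iterations converge almost surely to a strict local minimizer of
$F$.
\item[(b)] Let $\kappa=0$ and $J\ge2nI$. For almost every $P\in\R^{nJ}$, the
function $G$ is Morse, and almost surely the iterations escape to infinity or
converge to a strict local minimizer of $\sigma G$.
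\end{enumerate}
\end{Theorem}

\begin{proof}
By Theorem \ref{thm:conv}, only the Morse property has to be proved.

(a) Put $\Phi(Q)=Q+\sigma\kappa^{-1}\nabla G(Q)$. Then $\nabla F=\kappa(\Phi-Z)$
and $\nabla^2F=\kappa D\Phi$. So $F$ is Morse unless $Z$ is a critical value of
$\Phi$, and Theorem \ref{thm:sard} applies.

(b) Here the data play the role of $Z$. For $Q\in\Omega$ and a unit vector
$v=(v_1,\dots,v_I)\in\R^N$, consider the analytic function
\[
u(p)=\sum_i2\varphi'(\|q_i-p\|^2)\langle q_i-p,v_i\rangle,\qquad p\in\R^n .
\]
By \eqref{eq:grad}, $\langle\nabla G(Q),v\rangle$ equals $\sum_ju(p_j)$ plus
terms independent of $P$. Hence the derivative $\partial_P\nabla G$ fails to be
onto at $(P,Q)$ exactly when, for some $v$, all the $p_j$ are stationary points
of $u$. Call $P$ \emph{exceptional} if this happens for some $Q$.
\begin{enumerate}
\item \textbf{The function $u$ is not constant.}
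Choose a unit vector $e\in\R^n$ such that the numbers $\langle q_i,e\rangle$ are
distinct, and $\langle v_i,e\rangle\ne0$ whenever $v_i\ne0$. By \eqref{eq:phi},
as $t\to\infty$, each term of $u(te)$ with $v_i\ne0$ is asymptotic to
$c_it^2\exp\{(2t\langle q_i,e\rangle-t^2)/h_1^2\}$ with $c_i\ne0$. One of these
terms dominates the others. So $u(te)$ is nonzero for large $t$, and it tends to
$0$.

\item \textbf{Almost no $P$ is exceptional.}
Suppose $\nabla u(p_j)=0$ for all $j$. Being analytic and nonconstant, $u$ has a
nonzero derivative of positive order at $p_j$, and the least such order is at
least two. So there are multi-indices $m_j$ with
\[
\partial^{m_j}u(p_j)=0,\qquad\nabla\partial^{m_j}u(p_j)\ne0,\qquad j=1,\dots,J .
\]
The $j$th equation has nonzero gradient in $p_j$ and involves no other data
point. For fixed $m_1,\dots,m_J$, the triples $(P,Q,v)$ satisfying these
conditions therefore form a manifold of dimension $nJ+2N-1-J<nJ$. Its projection
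to $\R^{nJ}$ is null, and there are countably many choices of the $m_j$.

\item \textbf{For almost every other $P$, the function $G$ is Morse.}
The pairs $(P,Q)$ at which $\nabla G=0$ and $\partial_P\nabla G$ is onto form a
manifold $\Sigma$ of dimension $nJ$. Suppose that $P$ is not exceptional,
$\nabla G(Q)=0$, and $\nabla^2G(Q)v=0$ with $v\ne0$. Then $(P,Q)\in\Sigma$, and
$(0,v)$ is tangent to $\Sigma$ there. So $P$ is a critical value of the projection
$\Sigma\to\R^{nJ}$, and Theorem \ref{thm:sard} applies. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
In (a), the parameters may depend on $P$ in any way, and $Z$ may be a perturbed
subsample of $P$, with a perturbation independent of that of $Q^{(0)}$. Part (b)
applies with probability one whenever the noisy data have a joint density. It
remains valid for parameters that are computed from $P$ and rounded to nonzero
rational numbers, because a countable union of null sets is null.
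\end{remark}

\begin{remark}\label{rem:printed}
The direction printed in \cite[Eq.\ (3)]{mlop} is
\[
g_i=\sum_j\alpha_{ij}(q_i-p_j)-\lambda_i\sum_{l\ne i}\beta_{il}(q_i-q_l),
\]
which differs from \eqref{eq:grad}. However, $\sigma g$ is the gradient of
\[
\widetilde G(Q)=\sum_{i,j}\lambda_i^{-1}\varphi(\|q_i-p_j\|^2)
+\sum_{i<l}\psi(\|q_i-q_l\|^2)
\]
for the inner product $\sum_i|\lambda_i|^{-1}\langle x_i,y_i\rangle$. With this
inner product, and $\widetilde G$ in place of $\sigma G$, Theorems
\ref{thm:conv} and \ref{thm:min} cover the printed direction as well. In the
proofs only the constants change, and $v_i$ becomes $v_i/\lambda_i$ in $u$.
\end{remark}

\subsection{Order of Approximation}

As in \cite[Theorem 4.4]{mlop}, let the weights now have support size $h$, so
that $\alpha_{ij}$ and $\beta_{il}$ vanish for points more than $h$ apart.
Dividing the equation $g_i=0$ by $\sum_j\alpha_{ij}$ gives
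\begin{equation}\label{eq:sys}
(1-\tau_i)q_i+\tau_i\sum_lb_{il}q_l=\sum_ja_{ij}p_j,\qquad
\tau_i=\lambda_i\frac{\sum_{l\ne i}\beta_{il}}{\sum_j\alpha_{ij}} .
\end{equation}
Here $a_{ij}$ and $b_{il}$ are $\alpha_{ij}$ and $\beta_{il}$, normalized to have
row sums one. If $q_i$ has no neighbor in $Q$, then $\tau_i=0$ and the middle term
is absent.

The proof in \cite{mlop} uses three properties that its statement does not list:
each $q_i$ has a data point in its support, the $a_{ij}$ are nonnegative, and
$\tau_i\in[0,\frac12)$. By \eqref{eq:phi}, the second is automatic for truncated
Gaussians once $h_1^2<2\epsilon$. That proof also uses a uniform second-order
approximation of $\M$ by its tangent spaces, so we take $\M$ compact, of class
$C^2$, and without boundary. Then there is a constant $C_\M$ such that
\begin{equation}\label{eq:curv}
|\langle y-x,e\rangle|\le C_\M\|y-x\|^2
\quad\text{for all $x,y\in\M$ and all unit normals $e$ at $x$.}
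\end{equation}
Indeed, Taylor's formula and compactness give this for $\|y-x\|$ below some
$r_0>0$, and otherwise it holds with the constant $1/r_0$.

The original proof inverts the diagonally dominant system \eqref{eq:sys}. We
instead apply the usual maximum argument for such systems to the distance from
$\M$ itself.

\begin{Theorem}[Order of approximation]\label{thm:order}
Let $P\subset\M$, and let $Q$ satisfy \eqref{eq:sys}, where
$|\tau_i|\le\tau<\frac12$ and both sums are convex combinations of points within
distance $h$ of $q_i$. Then
\[
\max_i\dist(q_i,\M)\le\frac{14\,C_\M}{1-2\tau}\,h^2 .
\]
\end{Theorem}

\begin{proof}
Let the maximum $D$ be attained at $q_i$, and assume $D>0$. Since a data point
lies within $h$ of $q_i$, we have $D\le h$. Let $x\in\M$ be nearest to $q_i$. Then
$e=(q_i-x)/D$ is a unit normal at $x$, and the affine function
$\ell(y)=\langle y-x,e\rangle$ has $\ell(q_i)=D$.

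Let $y$ be any of the points $p_j$ or $q_l$ occurring in the $i$th equation, and
let $y'\in\M$ be nearest to $y$. Then $\|y'-x\|\le D+h+D\le3h$, so by
\eqref{eq:curv},
\[
|\ell(y)|\le\|y-y'\|+|\ell(y')|\le\dist(y,\M)+9C_\M h^2 .
\]
Applying $\ell$ to \eqref{eq:sys} gives
$(1-\tau_i)D\le9C_\M h^2+|\tau_i|(D+9C_\M h^2)$. Hence
$(1-2\tau)D\le14C_\M h^2$.
\end{proof}

The same proof applies to the zeros of \eqref{eq:grad}, with
$(\lambda_i+\lambda_l)\beta_{il}$ in place of $\lambda_i\beta_{il}$.

\subsection{Rate of Convergence}

We return to the iterations \eqref{eq:it}. The counterpart of
\cite[Theorem 4.6]{mlop} needs no further tools.

\begin{Theorem}[Rate of convergence]
In the setting of Theorem \ref{thm:conv}, for every $\zeta>0$ there is an index
$k\le2(F(Q^{(0)})-\inf F)/(\gamma\zeta^2)$ with $\|\nabla F(Q^{(k)})\|\le\zeta$.
If the orbit converges to a point $Q^*$ with positive definite Hessian, as in
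Theorem \ref{thm:min}, the convergence is linear.
\end{Theorem}

\begin{proof}
By \eqref{eq:desc}, each step with $\|\nabla F\|>\zeta$ lowers $F$ by more than
$\gamma\zeta^2/2$, which gives the first claim. For the second, the eigenvalues of
the symmetric matrix $DT(Q^*)$ lie in $(0,1)$, so $T$ is a contraction on a ball
around its fixed point $Q^*$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example refutes \cite[Theorem 4.3]{mlop}. The other two concern the
restrictions in our own theorems, and their parameters are chosen freely rather
than by the rules of \cite{mlop}.

\subsection*{A Circle with No Local Minimizer}
Let $\M$ be a unit circle in $\R^{400}$. Take $J=200$ equally spaced points on it,
and move each by an arbitrary vector of length at most $0.005$. Like every finite
set, $P$ is an $h$-$\rho$ set with $\rho=J$. Let $\epsilon=0.1$, and let $Q^{(0)}$
be any subsample of size $I=40$, so that $\lfloor J/I\rfloor=5$. Every data point
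has six others within distance $6\pi/200+0.01<0.11$. Hence $h_1<0.11$ and
$h_1^2<2\epsilon$. The last inequality persists if $h_1$ is enlarged by the factor
$2\sqrt2$ of \cite[Theorem 3.3]{mlop}. Since $I+J\le400$,
Proposition \ref{prop:false} shows that $G$ has no local minimizer, so no choice
of steps can lead to one. Shrinking the configuration gives a counterexample for
every $\epsilon>0$.

\subsection*{Escape to Infinity}
Let $\kappa=0$, $I=2$ and $h_2>2h_1$, and fix any $P$ and any
$\bar h\in(h_1,h_2/2)$. The first sum in \eqref{eq:grad} has norm at most
$Ce^{-\|q_i\|^2/\bar h^2}$. With $r=\|q_1-q_2\|$, one of the two points has norm at
least $r/2$. A stationary point must therefore satisfy
\[
|\lambda_1+\lambda_2|\,r^{-4}e^{-r^2/h_2^2}\le Ce^{-r^2/(4\bar h^2)} .
\]
For large $|\lambda_1+\lambda_2|$ this fails for all $r>0$, because
$4\bar h^2<h_2^2$. Thus alternative (ii) cannot be removed from
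Theorem \ref{thm:conv}, for either sign $\sigma$.

\subsection*{The Threshold $\tau=1/2$}
Let $\M$ be a closed curve in the plane $x_3=0$ of $\R^3$ that is straight near
the origin. Let $P\subset\M$ contain the origin and be symmetric about it nearby.
For small $h$, put $q_{1,2}=(0,0,\pm h/4)$, and choose the $\lambda_i$ so that
$\tau_1=\tau_2=\frac12$. Both sides of \eqref{eq:sys} vanish, while
$\dist(q_i,\M)=h/4$. So the condition $\tau<\frac12$ in
Theorem \ref{thm:order} is sharp.

\section{Discussion and Future Directions}

The convergence theorem of \cite{mlop} needs a correction. Once it is made, the
proof rests on the descent inequality \eqref{eq:desc} and the two-orbit inequality
\eqref{eq:cone}. It uses neither explicit bounds on the Hessian, nor the
$h$-$\rho$ condition, nor invariant manifolds. The approximation order follows by
examining the single point farthest from the manifold.

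Three questions are left open. The first is whether the condition $J\ge2nI$ in
Theorem \ref{thm:min}(b) can be relaxed, since the experiments of \cite{mlop} use
far fewer samples. The second is whether some natural rule for the $\lambda_i$
prevents escape and keeps $|\tau_i|$ below $\frac12$. The third is to analyze the
Barzilai--Borwein steps used in practice, which neither our argument nor that of
\cite{mlop} covers.

\begin{thebibliography}{99}\small

\bibitem{ama} P.-A. Absil, R. Mahony, B. Andrews: Convergence of the iterates of
descent methods for analytic cost functions. SIAM J. Optim. 16, 531--547 (2005).

\bibitem{mlop} S. Faigenbaum-Golovin, D. Levin: Manifold reconstruction and
denoising from scattered data in high dimension via a generalization of
$L_1$-median. arXiv:2012.12546. All references are to the arXiv text.

\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan: How to
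escape saddle points efficiently. Proc. ICML (2017).

\bibitem{kh} A. Katok, B. Hasselblatt: Introduction to the Modern Theory of
Dynamical Systems. Cambridge University Press (1995).

\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht: Gradient descent
only converges to minimizers. Proc. COLT (2016). arXiv:1602.04915.

\bibitem{lop} Y. Lipman, D. Cohen-Or, D. Levin, H. Tal-Ezer:
Parameterization-free projection for geometry reconstruction. ACM Trans. Graph.
26(3) (2007).

\bibitem{loj} S. \L ojasiewicz: Ensembles semi-analytiques. IHES notes (1965).

\bibitem{mb} A.-A. Mu\c{s}at, N. Boumal: A non-autonomous center-stable set
theorem for saddle avoidance in optimization. arXiv:2603.02782 (2026).

\bibitem{pp} I. Panageas, G. Piliouras: Gradient descent only converges to
minimizers: non-isolated critical points and invariant regions. Proc. ITCS
(2017).

\bibitem{sard} A. Sard: The measure of the critical values of differentiable
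maps. Bull. Amer. Math. Soc. 48, 883--890 (1942).

\bibitem{sontag} E. D. Sontag: For differential equations with $r$ parameters,
$2r+1$ experiments are enough for identification. J. Nonlinear Sci. 12, 553--583
(2002). arXiv:math/0111135.

\bibitem{swk} P. Stotko, M. Weinmann, R. Klein: Incomplete gamma kernels:
generalizing locally optimal projection operators. IEEE Trans. Pattern Anal.
Mach. Intell. (2024). arXiv:2205.01087.

\bibitem{ubl} M. Ubl, K. Yazdani, M. T. Hale: Linear regularizers enforce the
strict saddle property. arXiv:2205.09160 (2022).

\end{thebibliography}
\end{document}
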